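# On the Closed-Form Solution of Sparse Autoencoders: A Short Proof and Its Exact Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are trained to separate features that a network stores in superposition. The main theorem of Cui, Zhang, Wang and Wang (2026) states that when the feature directions form digons or polygons, the transposed superposition matrix minimizes the SAE loss. This theorem cannot be proved at its stated strength, because it is false for their own triangle example. We give a short argument that decides every case for ReLU, the activation used in their proof. With digons alone, the proposed matrix has zero loss. With any polygon and any non-constant data, it is not even a local minimizer. The argument uses one inner-product identity and computes no gradient. We also give direct proofs of the two conclusions about feature recovery that survive: exact recovery fails for non-constant data, and the relative error vanishes under extreme sparsity. Finally, a blockwise change of activation makes the proposed matrix optimal for all digons and polygons.

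## 1 Introduction

A neural network can represent more features than it has dimensions by assigning them non-orthogonal directions (Elhage et al., 2022). Sparse autoencoders (SAEs) try to undo this *superposition* by reconstructing the representation through a wide, sparsely activated layer (Cunningham et al., 2023; Gao et al., 2024).

Cui et al. (2026) analyze a tied-weight model of this procedure. Their Theorem 1, which we call the *closed-form claim*, says that for digon/polygon geometry the true feature directions minimize the reconstruction loss at every sparsity level. They infer from it that SAEs generally fail to recover the features. Their argument differentiates the loss entry by entry and then evaluates expectations block by block. This raises a question: *is there a direct way to see when the true feature directions are optimal?*

There is, and it shows that the claim needs correcting. For digons the reconstruction is exact. For polygons the residual is positively correlated with the reconstruction, so slightly enlarging the weights lowers the loss.

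We make three contributions.

- We prove the closed-form claim for ReLU wherever it is true and disprove it everywhere else (Theorem 1). No other formula depending only on the feature directions can replace it in general (Theorem 2).
- We prove that exact recovery fails without identifying any minimizer (Theorem 3). We also prove asymptotic optimality and recovery under extreme sparsity, at a dimension-free rate (Theorem 4).
- We give a modified sparse activation for which the claim holds for every digon/polygon geometry, sparsity level and admissible width (Theorem 5).

## 2 Related Works

### 2.1 Superposition and Feature Geometry

Elhage et al. (2022) introduced the sparse feature model, observed antipodal pairs and polytopes in trained weights, and expanded the loss by the number of active features. Basu Roy Chowdhury and Weiner (2026) bound the loss of that toy model for power activations. One of their steps optimizes an overall scale, a standard device that we also use.

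Here the superposition matrix is fixed, and only the SAE is optimized.

### 2.2 Theory of Sparse Autoencoders

The model and the candidate solution are due to Cui et al. (2026). Tang et al. (2025) treat untied weights in the very sparse regime and exhibit non-identifiability. Lee et al. (2026) obtain leading-order optimality of the true directions in a cross-modal Top-1 model. O'Neill et al. (2025) use a rank obstruction to show that a one-layer encoder cannot recover all sparse codes. Theorem 3 adapts their idea to the present distributions.

Three works are close in spirit to Theorem 1. Konda et al. (2015) relate exact tied reconstruction to Parseval's identity for the active weights, and our key identity measures a failure of that relation. Costa and Tolooshams (2026) study how co-activation pushes tied directions toward orthogonality, and consider biases and encoder norms as compensation. Dorrell (2026) derives necessary optimality conditions for penalized dictionary learning by perturbation.

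We know of no second proof of the closed-form claim and no earlier refutation. Our proofs rely on no result from the works above.

## 3 Preliminaries & Mathematical Formulations

**Notations.** We follow Cui et al. (2026). Norms are Euclidean, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-one vector. Minima, absolute values and inequalities of vectors are taken entrywise.

**Ground truth features.** The coordinates of $x\in\mathbb R^n$ are i.i.d. and nonnegative, with $\mathrm P(x_i=0)=S$. We assume $\mathbb E x_i^2<\infty$, so that the losses are finite. We call $x$ *non-constant* if the law of $x_i$ is not a point mass. This is automatic when $0<S<1$.

**Superposition.** The SAE observes $x_p=W_px\in\mathbb R^{n_p}$, where $n_p<n$ and $W_p$ has unit columns $w_1,\dots,w_n$. The *interferences* are the numbers $w_i^\top w_j$ for $i\ne j$. Put
$$A:=I-W_p^\top W_p .$$
This matrix has zero diagonal. Its entries are nonnegative exactly when the interferences are non-positive.

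**Digon/polygon geometry.** The features are partitioned into blocks, and columns in different blocks are orthogonal. Distinct columns in a block of size $p\ge2$ have interference $-1/(p-1)$, so the columns of that block sum to zero. Blocks of size $1$, $2$ and at least $3$ are called *monosemantic features*, *digons* and *polygons*. This is exactly the Gram matrix used in the proof of Cui et al. Other readings are treated in Appendix B.

**Sparse autoencoders.** For $W_m\in\mathbb R^{n_m\times n_p}$ with $n_m\ge n$, the loss is
$$\mathcal L_{\rm SAE}(W_m)=\mathbb E\,\|x_p-W_m^\top\sigma(W_mx_p)\|^2 .$$
Unless stated otherwise, $\sigma$ is ReLU.

**The closed-form claim.** Let $W_m^*=I^*(W_p,\mathbf 0)^\top$, where $I^*$ is a permutation matrix. The claim is that $W_m^*$ globally minimizes $\mathcal L_{\rm SAE}$ under digon/polygon geometry. Up to reordering and zero padding, $W_m^*$ produces the code
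$$h:=\sigma(W_p^\top x_p)=\sigma(x-Ax),$$
and its reconstruction is $W_ph$.

**Feature recovery.** An SAE *fully recovers* $x$ if, after a fixed reordering, $\sigma(W_mx_p)$ almost surely equals $x$ padded with zeros.

## 4 Theoretical Results

Section 4.1 settles the closed-form claim, Section 4.2 treats feature recovery, and Section 4.3 gives a remedy. The proofs are in Appendix A. Appendix B locates the gap in the original argument.

### 4.1 The Closed-Form Solution Is Optimal Only for Digons

Our main result covers the geometry of the claim. When $S>0$, it also covers every matrix with non-positive interferences.

**Theorem 1 (Exact Range of the Closed-Form Solution).** *Let $x$ be non-constant and $n_m\ge n$. Suppose that $W_p$ has digon/polygon geometry, or that its interferences are non-positive and $S>0$.*

*(a) If every interference is $0$ or $-1$, then $\mathcal L_{\rm SAE}(W_m^*)=0$, so $W_m^*$ is a global minimizer.*

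*(b) Otherwise $\mathcal L_{\rm SAE}(cW_m^*)<\mathcal L_{\rm SAE}(W_m^*)$ for all $c>1$ close enough to $1$, so $W_m^*$ is not a local minimizer.*

Under digon/polygon geometry, constant data are trivial. The superposed blocks contribute nothing to $x_p$, and $W_m^*$ has zero loss. Hence **the closed-form claim holds if and only if every block has size at most two or $x$ is constant.**

The failure can be checked by hand. It persists for other activations and when the rows of $W_m$ must be unit vectors.

**Example 1 (The Triangle).** Let $n=n_m=3$, and let $w_1,w_2,w_3\in\mathbb R^2$ be at mutual angles of $120^\circ$, as in Example 2 of Cui et al. Take $x_i\in\{0,1\}$. Then $x_p$ equals each $w_i$ with probability $S^2(1-S)$, each $-w_i$ with probability $S(1-S)^2$, and zero otherwise.

The matrix $W_p^\top$ reconstructs $w_1$ exactly. It encodes $-w_1$ as $(0,\frac12,\frac12)$ and returns $-w_1/2$, with squared error $\frac14$. The other indices are symmetric, and $-W_p^\top$ exchanges the roles of $w_i$ and $-w_i$. Therefore
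$$\mathcal L_{\rm SAE}(W_p^\top)=\tfrac34S(1-S)^2,\qquad \mathcal L_{\rm SAE}(-W_p^\top)=\tfrac34S^2(1-S).\tag{1}$$
At $S=\frac13$, the claimed minimizer has loss $\frac19$ and its negative has loss $\frac1{18}$.

For Top-$k$ applied after ReLU, or JumpReLU with threshold in $[0,1)$, the squared error $\frac14$ is replaced by one of $\frac14,\frac34,1$ in both losses. Their ratio at $S=\frac13$ is still two.

The same example rules out any replacement formula that ignores the distribution of $x$.

**Theorem 2 (No Distribution-Free Solution).** *In Example 1 with ReLU, no single $W_m\in\mathbb R^{3\times2}$ minimizes $\mathcal L_{\rm SAE}$ for all $S\in(0,1)$.*

Width matters here. If $n_m\ge2n_p$, the standard identity $\sigma(t)-\sigma(-t)=t$ shows that $(I,-I,\mathbf 0)^\top$ has zero loss on all data.

### 4.2 Recovery Fails in General and Is Approached under Extreme Sparsity

Cui et al. deduce the failure of recovery from the closed-form claim. That conclusion is correct, and it holds for every weight matrix.

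**Theorem 3 (Failure of Full Recovery).** *Let $x$ be non-constant and let $W_p$ be any matrix with $n_p<n$. Suppose $\sigma(z)_k\in\{0,z_k\}$ for all $z$ and $k$. Then no $W_m$ fully recovers $x$.*

The condition on $\sigma$, taken from Tang et al. (2025), includes ReLU, JumpReLU and Top-$k$. Returning to ReLU, we show that $W_m^*$ comes close to recovery when the features are sparse.

**Theorem 4 (Near-Optimality under Extreme Sparsity).** *Let $n_m\ge n$ and let the interferences be non-positive. For every $S$,*
$$\mathcal L_{\rm SAE}(W_m^*)\le\mathbb E\|x-h\|^2\le(1-S)\,\mathbb E\|x\|^2 .$$
*Moreover, $h=x$ exactly when the active features of $x$ have pairwise zero interference. In particular, $h=x$ for every 1-sparse $x$.*

As $S\to1$, the normalized loss $\mathcal L_{\rm SAE}(W_m^*)/\mathbb E\|x\|^2$ thus tends to zero, its least possible value. This gives Theorem 2 of Cui et al. in the sense of their proof, which keeps only 1-sparse inputs. It needs no expansion in $1-S$.

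The recovery bound is sharp. For binary features arranged entirely in digons $\{i,j\}$, we have $x_i-h_i=x_ix_j$, and the second inequality is an equality.

### 4.3 A Blockwise Remedy under General Sparsity

Under digon/polygon geometry, one can keep $W_m^*$ and change the activation. Label the latent coordinates by features through $I^*$. On each block $B$ of size $p\ge2$, define
$$\sigma^\sharp(z)_i=\frac{p-1}{p}\Big(z_i-\min_{j\in B}z_j\Big),\qquad i\in B,$$
and use ReLU on all other coordinates. On a digon's pre-activations $(t,-t)$, this agrees with ReLU.

**Theorem 5 (Closed-Form Solution for All Polygons).** *Assume digon/polygon geometry and $n_m\ge n$. With activation $\sigma^\sharp$, the matrix $W_m^*$ has zero loss for every law of $x$. Its code on a superposed block $B$ is $x_i-\min_{j\in B}x_j$.*

This optimum exhibits the feature shrinking and vanishing described by Cui et al. Each feature in a block loses the block minimum, and the smallest one disappears. Since $\sigma^\sharp$ requires knowledge of the blocks, Theorem 5 concerns a modified model.

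## 5 Conclusion

For ReLU and non-constant data, the closed-form claim is true for digons and false as soon as a polygon is present. Both facts have proofs of a few lines. The failure of exact recovery and the limit of extreme sparsity follow from equally short arguments that do not use the claim. We have not determined the true ReLU minimizers for polygons at general widths $n\le n_m<2n_p$. By Theorem 2, a general description of them must involve the feature distribution.

## A Proofs

For non-constant $x$, let $a\ge0$ be the least point in the support of $x_1$, and let $b>a$ be another point of that support. By independence, $\{a,b\}^n$ lies in the support of $x$.

### A.1 Proofs Related to Section 4.1

**Proof of Theorem 1.** (a) A column has at most one antipode, since two would have interference $+1$ with each other. So the columns split into mutually orthogonal singletons and antipodal pairs. A singleton has $h_i=x_i$. A pair with $w_j=-w_i$ has
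$$h_i-h_j=\sigma(x_i-x_j)-\sigma(x_j-x_i)=x_i-x_j .$$
Thus $W_ph=W_px$ for every $x\ge0$.

(b) Since $t\sigma(t)=\sigma(t)^2$, we have $\langle x_p,W_ph\rangle=\langle W_p^\top x_p,h\rangle=\|h\|^2$. This gives the key identity
$$\langle x_p-W_ph,\;W_ph\rangle=\|h\|^2-\|W_ph\|^2=h^\top Ah .$$
Multiplying $W_m^*$ by $\sqrt{1+\varepsilon}$ multiplies the reconstruction by $1+\varepsilon$, so
$$\mathcal L_{\rm SAE}(\sqrt{1+\varepsilon}\,W_m^*)=\mathcal L_{\rm SAE}(W_m^*)-2\varepsilon\,\mathbb E[h^\top Ah]+\varepsilon^2\,\mathbb E\|W_ph\|^2.\tag{2}$$
It remains to show that $\mathbb E[h^\top Ah]>0$. The integrand is nonnegative and continuous in $x$, so it suffices to find one point of the support where it is positive.

Choose $i,j$ with $0<A_{ij}<1$ and take $x=a\mathbf 1+(b-a)(e_i+e_j)$. The term $a\mathbf 1$ contributes nothing to $w_i^\top x_p$ or $w_j^\top x_p$. Indeed, either $S>0$ and $a=0$, or $i,j$ lie in a polygon whose columns sum to zero and are orthogonal to all others. Hence
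$$h_i=h_j=(b-a)(1-A_{ij})>0,$$
and $h^\top Ah\ge2A_{ij}h_ih_j>0$. ∎

**Proof of Theorem 2.** Suppose $W_m$ is optimal for all $S\in(0,1)$. Write $F(y)=W_m^\top\sigma(W_my)$ and $E_\pm=\sum_i\|F(\pm w_i)\mp w_i\|^2$. The loss is $S(1-S)[SE_++(1-S)E_-]$, so comparison with (1) gives
$$SE_++(1-S)E_-\le\tfrac34\min(S,1-S).$$
Letting $S\to1$ and $S\to0$ yields $E_+=E_-=0$. Subtracting and adding the equations $F(\pm w_i)=\pm w_i$, we obtain
$$W_m^\top W_m=2I,\qquad W_m^\top|W_mw_i|=0 .$$
The three vectors $|W_mw_i|$ are therefore nonnegative, have norm $\sqrt2$, and lie on the line $\ker W_m^\top$. So they all equal one vector $u\ne0$. But $\sum_iW_mw_i=0$ gives an equation $\pm u_k\pm u_k\pm u_k=0$ in each coordinate $k$. This forces $u=0$, a contradiction. ∎

### A.2 Proofs Related to Section 4.2

**Proof of Theorem 3.** Suppose $W_m$ fully recovers $x$. Let $M$ be the $n\times n$ matrix formed by the rows of $W_mW_p$ assigned to $x_1,\dots,x_n$. A nonzero activation equals its pre-activation, so
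$$x_i\big((Mx)_i-x_i\big)=0$$
almost surely. By continuity, this holds throughout the support. Thus $(Mx)_i=b$ both at $x=b\mathbf 1$ and at $x=b\mathbf 1-(b-a)e_j$, for any $j\ne i$. Subtracting gives $M_{ij}=0$, and then $M_{ii}=1$. So $M=I_n$, which contradicts $\operatorname{rank}M\le n_p<n$. ∎

**Proof of Theorem 4.** The recovery error is
$$r:=x-h=\min(x,Ax)\ge0 .$$
It vanishes exactly when $x_i(Ax)_i=0$ for all $i$, which is the last assertion. Since $A$ and $r$ are nonnegative, and $\min(s,t)^2\le st$ for $s,t\ge0$,
$$\|x_p-W_ph\|^2=\|r\|^2-r^\top Ar\le\|r\|^2\le x^\top Ax .$$
Put $\mu=\mathbb Ex_1$. Independence and the zero diagonal of $A$ give
$$\mathbb E[x^\top Ax]=\mu^2\,\mathbf 1^\top A\mathbf 1=\mu^2\big(n-\|W_p\mathbf 1\|^2\big)\le n\mu^2 .$$
Finally, $\mu^2\le\mathrm P(x_1>0)\,\mathbb Ex_1^2=(1-S)\,\mathbb Ex_1^2$ by Cauchy–Schwarz. ∎

### A.3 Proofs Related to Section 4.3

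**Proof of Theorem 5.** Let $z=W_p^\top x_p$. For $i,j$ in a block $B$ of size $p\ge2$, we have $z_i-z_j=\frac p{p-1}(x_i-x_j)$. Hence $\sigma^\sharp(z)_i=x_i-\min_{j\in B}x_j$. The columns of $B$ sum to zero, so this common shift does not change their weighted sum. Monosemantic coordinates are reproduced exactly. The reconstruction is therefore $x_p$. ∎

## B Discussions of the Original Statements

**The gap in the original proof.** Appendix A.1 of Cui et al. (2026) verifies that the residual has mean zero, that is, $\mathbb E[x_p-W_ph]=0$. It treats this as equivalent to a vanishing gradient, and then concludes global minimality. However, the gradient is the mean of the residual *multiplied by functions of $x$*, and these factors cannot be dropped. By (2), the derivative in $\varepsilon$ at zero is $-2\,\mathbb E[h^\top Ah]$, which is negative for polygons with non-constant data. Even a vanishing gradient would not establish a global minimum of this non-convex loss.

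**Column lengths.** The original statement does not specify column lengths, although its proof uses unit columns. Changing the common length of the triangle's columns amounts to rescaling the candidate and multiplying all losses by a constant. In Example 1 with $S=\frac13$, every $t>0$ gives
$$\mathcal L_{\rm SAE}(\sqrt t\,W_p^\top)=\tfrac29(1-t)^2+\tfrac49\big(1-\tfrac t2\big)^2\ge\tfrac2{27}>\tfrac1{18}.$$
So no choice of common length restores the claim.

**Planar polygons.** One could read "polygon" as a regular planar $p$-gon of unit columns, orthogonal to the remaining columns. The triangle is unchanged, and the square is two digons. For $p\ge5$ the claim again fails on non-constant data, as follows.

Let $y$ be the component of $x_p$ in the polygon's plane, and let $\tilde y$ be its reconstruction. A nonzero $y$ makes angles $\alpha,\beta\ge0$ with two adjacent columns, where $\alpha+\beta=2\pi/p<\pi/2$. Summing over the polygon,
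$$\langle y,\tilde y\rangle=\sum_i\sigma(w_i^\top y)^2\ge(\cos^2\alpha+\cos^2\beta)\|y\|^2>\|y\|^2 .$$
Hence $\langle\tilde y-y,\tilde y\rangle=\|\tilde y-y\|^2+\langle\tilde y-y,y\rangle>0$. Also $y\ne0$ with positive probability, because $\mathbb E\|y\|^2=p\operatorname{Var}(x_1)>0$. Expanding as in (2), slightly shrinking the rows of this block lowers the loss.

**Uniqueness.** Theorem 3 of Cui et al. asserts that for $n_m=n$, non-positive interferences and $S\to1$, the minimizer is unique up to reordering. This fails even for digons. Take $W_p=(I_2,-I_2)$ and any rotation $R$ of the plane. Then $W_m=W_p^\top R$ reconstructs every $y\in\mathbb R^2$ as
$$R^\top\big(\sigma(Ry)-\sigma(-Ry)\big)=y .$$
So there is a continuum of zero-loss minimizers at every $S$. Tang et al. (2025) report a similar phenomenon for untied weights.
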